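\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Truth and Envy beyond Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider auctions in which agents have private additive values and a public, downward closed constraint specifies the bundles that each agent may hold. Single items are always allowed. Cohen, Feldman, Fiat, Kaplan and Olonetsky proved that VCG with Clarke pivot payments is envy free when the constraint is a common capacity. We ask which other constraints have this property.

We give a complete answer for three or more agents. Clarke pivot payments are envy free if and only if all agents have the same constraint and each of its connected components either is a capacity or has no two minimal forbidden bundles that share exactly one item. The second family includes valuations that are neither submodular nor superadditive. In all remaining cases, an efficient, truthful and envy free mechanism, if there is one, must pay the agents unbounded amounts.

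We also study what such transfers can achieve. For two agents with gross substitutes valuations, including private capacities, they yield an efficient, truthful, envy free and individually rational mechanism for any number of items. For three or more agents they do not suffice even under a common matroid constraint on six items.
\end{abstract}

\section{Introduction}

A set of items is to be divided among $n$ agents with non negative additive values and quasi-linear utilities. We would like the mechanism to be \emph{efficient} (it maximizes the sum of the values), \emph{truthful} (honest reporting is a dominant strategy), and \emph{envy free} (nobody prefers another agent's bundle and payment to her own). The first two requirements force a VCG mechanism. Whether the third can be added depends on which bundles the agents may hold.

If every bundle is allowed, separate second price auctions have all three properties. If each agent may hold one item, Leonard~\cite{Leonard} showed that VCG with Clarke pivot payments has them. Cohen, Feldman, Fiat, Kaplan and Olonetsky~\cite{CFFKO} extended this to any common capacity $c$. They also showed that unequal capacities force positive transfers, that is, payments from the mechanism to the agents. Using such transfers they handled two agents with public capacities, and two agents with private capacities when there are two items. Feldman and Lai~\cite{FL} proved that with more agents, unequal capacities in general admit no efficient, truthful and envy free mechanism. They gave mechanisms for two items and for binary values. Outside capacities, P\'apai~\cite{Papai} showed that Clarke pivot payments are envy free for superadditive valuations, and Goko et al.~\cite{Goko} gave a mechanism with subsidies for unweighted matroid rank valuations.

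The results on capacities suggest that envy comes from imposing different rules on different agents. But a capacity is only one kind of rule. A student may not take two courses that meet at the same hour, and a regulator may forbid a firm to hold certain combinations of licenses. Such rules are the same for everybody. Does the theorem of~\cite{CFFKO} hold because the constraints are equal, or because they are capacities? More precisely, \emph{for which constraints are Clarke pivot payments envy free?} To our knowledge this question has not been considered before.

It turns out that equality is not enough, and that capacities are not the only answer. Call a minimal forbidden bundle a \emph{circuit}, and say that two circuits \emph{touch} if they share exactly one item. A constraint is \emph{touch-free} if no two of its circuits touch. This condition is familiar from hypergraph coloring: Lov\'asz~\cite[Problem 13.33]{Lovasz} observed that it implies $2$-colorability. Every constraint splits into independent \emph{components}, the connected components of its hypergraph of circuits. Throughout, constraints are downward closed and allow every single item. Our results are as follows.

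\begin{enumerate}
\item If all agents have the same constraint, and each of its components is a capacity or is touch-free, then VCG with Clarke pivot payments is envy free. (See Section~\ref{sec:clarke}.)

\item For $n\ge 3$ this list is complete. If the agents have different constraints, or if some component is of neither kind, then no efficient, truthful and envy free mechanism has payments bounded from below. This holds without individual rationality. For example, a graph of pairwise conflicts admits such a mechanism without positive transfers only if it is a disjoint union of cliques. (See Section~\ref{sec:transfers}.)

\item For two agents with gross substitutes valuations there is an efficient, truthful, envy free and individually rational mechanism, which uses positive transfers. This settles the two agent case of the open problem of~\cite{CFFKO} on private capacities, for any number of items. (See Section~\ref{sec:two}.)

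\item Unbounded transfers help for some common constraints outside our list, but not for all. With $n\ge3$ agents, six items, capacity two and one forbidden pair, no efficient, truthful and envy free mechanism exists. Nor does one exist for two submodular agents and four items. Hence the conjecture of~\cite{CFFKO} on subadditive valuations, refuted for more agents in~\cite{FL}, already fails for two. (See Section~\ref{sec:unbounded}.)
\end{enumerate}

\section{Preliminaries}\label{sec:def}

Let $E$ be a finite set of items and let $n\ge2$. We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$. For a vector $w\in\mathbb{R}^E$ we write $w(S)=\sum_{e\in S}w(e)$.

A \emph{constraint} is a family $\F\subseteq 2^E$ that is closed under taking subsets and contains all singletons. Its members are the \emph{feasible} sets, and the minimal infeasible sets are its \emph{circuits}. Every circuit has at least two items. Join two items by an edge if some circuit contains both. The \emph{components} of $\F$ are the connected components of this graph, each equipped with the restriction of $\F$ to it. A set is feasible if and only if its intersection with every component is feasible. A constraint, or a component, is
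\begin{itemize}
\item a \emph{capacity} if for some $c\ge 1$ its feasible sets are exactly the sets of at most $c$ items;
\item \emph{touch-free} if it has no circuits $C,D$ with $|C\cap D|=1$.
\end{itemize}
When $C\cap D=\{x\}$ we say that $C$ and $D$ \emph{touch at} $x$.

Agent $i$ has a public constraint $\F_i$ and a private type $w_i\in\mathbb{R}_{\ge0}^E$. As in~\cite{CFFKO}, she evaluates a bundle by the best part of it that she may hold:
\[
v_i(S)=\max\{w_i(S') : S'\subseteq S,\ S'\in\F_i\}.
\]
An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of pairwise disjoint bundles $A_i\in\F_i$. Items may remain unallocated. The \emph{welfare} of $A$ is $\sum_i v_i(A_i)$. We denote the optimal welfare by $W$, and the optimal welfare subject to $A_i=\emptyset$ by $W^{-i}$. The types of the agents other than $i$ are denoted by $w^{-i}$.

A (deterministic) mechanism maps every profile $w$ to an allocation $A$ and payments $p_1,\dots,p_n\in\mathbb{R}$. The utility of agent $i$ is $v_i(A_i)-p_i$. The mechanism
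\begin{itemize}
\item is \emph{efficient} if $A$ always has welfare $W$;
\item is \emph{truthful}, or incentive compatible (IC), if no agent can ever raise her utility by misreporting;
\item is \emph{envy free} (EF) if always $v_i(A_i)-p_i\ge v_i(A_j)-p_j$ for all $i,j$;
\item is \emph{individually rational} if utilities are always non negative;
\item has \emph{no positive transfers} if payments are always non negative, and has \emph{bounded transfers} if there is a constant $L$ such that $p_i\ge -L$ for all agents and all profiles.
\end{itemize}
We write IC$\cap$EF for truthful and envy free.

\smallskip
\noindent{\bf VCG mechanisms:}
A VCG mechanism chooses an optimal allocation $A$ and charges
\[
p_i=h_i(w^{-i})-\sum_{j\ne i}v_j(A_j)
\]
for some functions $h_i$. Every VCG mechanism is truthful. Conversely, if each agent's set of possible valuations is convex, then every efficient truthful mechanism is a VCG mechanism~\cite{Holmstrom}. This applies here, since $v_i(A_i)=w_i(A_i)$ is linear in $w_i$. The utility of agent $i$ is $W-h_i(w^{-i})$. Substituting the payments shows, as in~\cite{Papai,CFFKO}, that $i$ does not envy $j$ if and only if
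\begin{equation}\label{eq:ef}
h_i(w^{-i})-h_j(w^{-j})\le v_j(A_j)-v_i(A_j).
\end{equation}
\emph{Clarke pivot payments} are given by $h_i(w^{-i})=W^{-i}$. They are individually rational and have no positive transfers.

\smallskip
\noindent{\bf Walrasian prices:}
Prices $q\in\mathbb{R}^E_{\ge0}$ \emph{support} an allocation $A$ if each $A_i$ maximizes $v_i(S)-q(S)$ over all $S\subseteq E$ and every unallocated item has price zero. Prices are \emph{Walrasian} if they support some allocation.

\section{Clarke pivot payments and touch-free constraints}\label{sec:clarke}

Touch-free constraints form a large family. Here are three sources of examples.
\begin{itemize}
\item Allow all bundles of at most $\lceil |E|/2\rceil$ items, and restrict the larger bundles in any downward closed way. Any two circuits then share at least two items.
\item Divide the items into markets of at least two items each, and list arbitrary combinations of markets. Forbid an agent to own all the items in a listed combination. Every circuit is then a union of markets.
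\item Take as circuits the minimal supports of the nonzero words of a self-orthogonal linear code. Two orthogonal words cannot have exactly one common nonzero coordinate.
\end{itemize}
The resulting valuations need not be submodular or superadditive. With four items of unit value and circuits $\{a,b,c\}$ and $\{a,b,d\}$ we have $v(ab)=v(abc)=v(abd)=2$ and $v(abcd)=3$, which violates both properties.

Our positive result has a one-sided form, like the theorem of~\cite{CFFKO} that an agent never envies one of lower capacity.

\begin{theorem}\label{thm:clarke}
Suppose that $\F_2\subseteq\F_1$, and that no circuit of $\F_1$ touches a circuit of any $\F_k$ with $k\neq2$ (including $k=1$). Then, under Clarke pivot payments and any optimal allocation, agent $1$ does not envy agent~$2$.
\end{theorem}

\begin{proof}
Let $A$ be the chosen allocation, and let $B$ be an allocation with $B_1=\emptyset$ and welfare $W^{-1}$. Since $A_2\in\F_1$, by~\eqref{eq:ef} we have to show that
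\begin{equation}\label{eq:goal}
W^{-2}\ge W^{-1}+w_1(A_2)-w_2(A_2).
\end{equation}
As in~\cite{CFFKO}, we combine $A$ and $B$ into an allocation without agent $2$. In place of their flow decomposition we use a greedy choice, in the spirit of the greedy proof of Lov\'asz's observation.

Let $\mathcal{C}$ be the set of all circuits of all $\F_k$, $k\ne2$. Put
\[
T=E\setminus(A_1\cup A_2),\qquad K=(A_1\cup A_2)\setminus B_2 .
\]
Call $Z\subseteq K$ \emph{safe} if every member of $\mathcal{C}$ contained in $T\cup Z$ is disjoint from $Z$. The empty set is safe. Fix an inclusion-maximal safe set $Z$, and define
\[
\begin{array}{llll}
A'_1=Z, & A'_2=B_2, & A'_k=B_k\setminus Z & (k\ge3),\\[2pt]
B'_1=(A_1\cup A_2)\setminus Z,\quad & B'_2=\emptyset,\quad & B'_k=A_k\cup(B_k\cap Z)\quad & (k\ge3).
\end{array}
\]
The bundles of $A'$ are disjoint because $Z\cap B_2=\emptyset$. The bundles of $B'$ are disjoint because $Z\subseteq A_1\cup A_2$. Feasibility needs checking for three kinds of bundles.
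\begin{itemize}
\item $A'_1\in\F_1$. A circuit of $\F_1$ inside $Z$ would contradict safety.
\item $B'_k\in\F_k$ for $k\ge3$. A circuit of $\F_k$ inside $B'_k$ lies in $T\cup Z$. It meets $Z$, since $A_k$ is feasible. This contradicts safety.
\item $B'_1\in\F_1$. Suppose that $C\subseteq B'_1$ is a circuit of $\F_1$. Since $B_2\in\F_2\subseteq\F_1$, there is an item $x\in C\setminus B_2$, and then $x\in K\setminus Z$. By maximality, some $D\in\mathcal{C}$ is contained in $(T\cup Z)+x$ and meets $Z+x$. As $Z$ is safe, $x\in D$. But $C$ is disjoint from $T\cup Z$, so $C\cap D=\{x\}$, contrary to the hypothesis.
\end{itemize}
Thus $A'$ has welfare at most $W$, and $B'$ has welfare at most $W^{-2}$. Adding the two welfares agent by agent,
\begin{align*}
W+W^{-2}&\ge w_1(A_1)+w_1(A_2)+w_2(B_2)+\sum_{k\ge3}\big(w_k(A_k)+w_k(B_k)\big)\\
&=W+W^{-1}+w_1(A_2)-w_2(A_2),
\end{align*}
which is~\eqref{eq:goal}.
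\end{proof}

\begin{corollary}\label{cor:positive}
If all agents have the same constraint, and each of its components is a capacity or is touch-free, then VCG with Clarke pivot payments is envy free, however ties are broken.
\end{corollary}

\begin{proof}
An allocation is optimal if and only if it is optimal on every component, and both sides of~\eqref{eq:goal} are sums over the components. So it suffices to treat one component. For a touch-free component, apply Theorem~\ref{thm:clarke} to every ordered pair of agents. For a capacity, apply the main theorem of~\cite[Section~3]{CFFKO}: under Clarke pivot payments and any optimal allocation, no agent envies an agent whose capacity is at most her own.
\end{proof}

Touch-free constraints also have a direct economic description. They are exactly the constraints under which the prices of separate second price auctions always clear the market.

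\begin{proposition}
A common constraint is touch-free if and only if, at every profile, setting $q(e)$ to the second highest of $w_1(e),\dots,w_n(e)$ gives Walrasian prices.
\end{proposition}

\begin{proof}
Suppose that the constraint is touch-free. For every item fix a highest bidder and a different, second highest bidder. Let $X_i$ be the set of items whose highest bidder is $i$. The vector $w_i-q$ is non negative on $X_i$ and non positive elsewhere. Hence $v_i(S)-q(S)$ is maximized by some maximal feasible subset $I_i$ of $X_i$. Give $I_i$ to agent $i$, and give each remaining item to its second highest bidder, who has zero surplus from it.

All items are now allocated, and it remains to check feasibility. A circuit $C$ in the bundle of $i$ contains an item $x\in X_k\setminus I_k$ for some $k\ne i$. By maximality, $I_k+x$ contains a circuit through $x$. This circuit touches $C$, a contradiction.

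Conversely, let circuits $C$ and $D$ touch at $x$. Let $w_1$ and $w_2$ be their indicator vectors, and let all other types be zero. Then $x$ has price $1$ and all other items are free. Agent $1$ has surplus $|C|-1$ from $C-x$, and at most $|C|-2$ from a feasible bundle containing $x$. Likewise agent $2$ does not take $x$, and neither does an agent of type zero. So these prices support no allocation.
\end{proof}

\section{All other constraints: IC$\cap$EF payments require unbounded transfers}\label{sec:transfers}

We now show that Corollary~\ref{cor:positive} cannot be extended, even if other payments are allowed.

\begin{theorem}\label{thm:main}
Let $n\ge3$. For any constraints $\F_1,\dots,\F_n$ the following are equivalent.
\begin{enumerate}
\item[(a)] VCG with Clarke pivot payments is envy free, however ties are broken.
\item[(b)] Some efficient IC$\cap$EF mechanism has no positive transfers.
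\item[(c)] Some efficient IC$\cap$EF mechanism has bounded transfers.
\item[(d)] $\F_1=\dots=\F_n$, and each component of this constraint is a capacity or is touch-free.
\end{enumerate}
\end{theorem}

The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate, and (d)$\Rightarrow$(a) is Corollary~\ref{cor:positive}. To prove (c)$\Rightarrow$(d), fix an envy free VCG mechanism whose payments are at least $-L$. We first bound its functions $h_i$ from both sides. Next we scale up the values, as in~\cite[Section~4]{CFFKO}, to obtain an exchange property of the circuits. Finally we show that, under this property, one touching pair of circuits determines its entire component.

\begin{lemma}\label{lem:bounds}
Let $H=\max_k h_k(0,\dots,0)$. For all $i$ and $w^{-i}$,
\[
W^{-i}-L\ \le\ h_i(w^{-i})\ \le\ H+\sum_{j\ne i}v_j(E).
\]
\end{lemma}

\begin{proof}
Complete the profile by $w_i=0$. The other agents then receive total value $W^{-i}$, so $p_i=h_i(w^{-i})-W^{-i}$. This gives the lower bound.

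We prove the upper bound for all $i$ at once, by induction on the number of nonzero types in $w^{-i}$. If there are none, it holds by the definition of $H$. Otherwise pick $j\neq i$ with $w_j\ne0$. By~\eqref{eq:ef}, $h_i(w^{-i})\le h_j(w^{-j})+v_j(E)$. Since $w_i=0$, the list $w^{-j}$ has one nonzero type fewer than $w^{-i}$, and the induction hypothesis finishes the proof.
\end{proof}

Let $r_k(S)$ be the largest size of a subset of $S$ that belongs to $\F_k$. Given sets $S_1,\dots,S_n\subseteq E$ with union $S$, a \emph{cover} is an allocation that allocates all of $S$ and gives each agent $k$ a subset of $S_k$.

\begin{lemma}\label{lem:test}
Let $S_1,\dots,S_n$ have union $S$, and let $y\in S_2$. Suppose that
\begin{enumerate}
\item[(i)] $S_2-y\subseteq S_1$ and $S_2-y\in\F_1$;
\item[(ii)] some cover does not give $y$ to agent $2$;
\item[(iii)] some cover gives nothing to agent $1$.
\end{enumerate}
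Then $\sum_{k\ne2}r_k(S_k)\ge|S|$.
\end{lemma}

\begin{proof}
Let $t>1$. Let each $w_k$ be $t$ on $S_k$ and $0$ elsewhere, with the single exception $w_2(y)=t-1$. No allocation has welfare above $t|S|$, and by (ii) this value is attained. So the allocation $A$ chosen by the mechanism does not give $y$ to agent $2$. By (i),
\[
v_2(A_2)=t\,|A_2\cap(S_2-y)|\le v_1(A_2),
\]
and \eqref{eq:ef} gives $h_1(w^{-1})\le h_2(w^{-2})$. By (iii), $W^{-1}\ge t|S|-1$. Lemma~\ref{lem:bounds} now yields
\[
t|S|-1-L\ \le\ h_1(w^{-1})\ \le\ h_2(w^{-2})\ \le\ H+t\sum_{k\ne2}r_k(S_k).
\]
Divide by $t$ and let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:exchange}
All agents have the same constraint, and it has the following property:
\begin{equation}\label{eq:star}
\text{if circuits $C,D$ touch at $x$ and $y\in D-x$, then $C-x+y$ is a circuit.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that two constraints differ. After renaming the agents, some set lies in $\F_2\setminus\F_1$. It contains a circuit $C$ of $\F_1$, and $C\in\F_2$. Take $S_1=S_2=C$, all other $S_k$ empty, and any $y\in C$. Condition (i) of Lemma~\ref{lem:test} holds, and the covers $(\{y\},C-y)$ and $(\emptyset,C)$ give (ii) and (iii). But $r_1(C)=|C|-1$, a contradiction. So there is a common constraint.

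Let $C,D,x,y$ be as in~\eqref{eq:star}. We first show that $C-x+y$ is infeasible. If it is feasible, take
\[
S_1=C,\qquad S_2=C-x+y,\qquad S_3=D,
\]
and all other $S_k$ empty. Then $S=C\cup D$ has $|C|+|D|-1$ items. Condition (i) holds, and the covers
\[
(\{x\},\ C-x,\ D-x)\qquad\text{and}\qquad(\emptyset,\ C-x+y,\ D-y)
\]
give (ii) and (iii). But $r_1(C)+r_3(D)=|C|+|D|-2$, contradicting Lemma~\ref{lem:test}.

Hence $C-x+y$ contains a circuit $C'$. Since $C-x$ is feasible, $y\in C'$, so $C'$ and $D$ touch at $y$. The previous paragraph, applied to this pair, shows that $C'-y+x$ is infeasible. Being a subset of the circuit $C$, it equals $C$. Therefore $C'=C-x+y$.
\end{proof}

\begin{lemma}\label{lem:structure}
If a constraint satisfies~\eqref{eq:star}, then every component that contains two touching circuits is a capacity.
\end{lemma}

\begin{proof}
For $c\ge1$, call $S\subseteq E$ a \emph{$c$-block} if $|S|\ge2c+1$ and every $(c+1)$-subset of $S$ is a circuit. A $c$-block lies within one component, and its feasible subsets are those of size at most $c$.

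Let $C$ and $D$ touch at $x$. We claim that $C\cup D$ is a $c$-block for some $c$. Call a permutation $\pi$ of $C\cup D$ \emph{good} if $\pi(C)$ and $\pi(D)$ are both circuits. These circuits then touch at $\pi(x)$. Let $\tau_y$ be the transposition of $x$ and $y$. If $\pi$ is good and $y\in D-x$, then $\pi\tau_y(D)=\pi(D)$, and $\pi\tau_y(C)=\pi(C)-\pi(x)+\pi(y)$ is a circuit by~\eqref{eq:star}. So $\pi\tau_y$ is good. By symmetry the same holds for $y\in C-x$.

The identity is good and the $\tau_y$ generate the symmetric group, so all permutations are good. Thus every subset of $C\cup D$ of size $|C|$ or $|D|$ is a circuit. No circuit properly contains another, so $|C|=|D|=c+1$ for some $c\ge1$. Then $|C\cup D|=2c+1$, which proves the claim.

Let $S$ be an inclusion-maximal $c$-block containing $C\cup D$, and suppose that $S$ is not the whole component. Then some circuit $K$ contains both an item $z\in S$ and an item $e\notin S$. Call a $c$-subset $P$ of $S$ \emph{tight} if $P+e$ is a circuit.

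\emph{Some $c$-subset is tight.} The set $K\cap S$ is a proper subset of $K$, so it is feasible and has at most $c$ items. Hence there is a $c$-subset $P\subseteq S\setminus K$. The circuits $P+z$ and $K$ touch at $z$, so $P+e$ is a circuit by~\eqref{eq:star}.

\emph{Every $c$-subset is tight.} Let $P$ be tight, and let $a\in P$ and $b\in S\setminus P$. Choose a $c$-subset $Q\subseteq S\setminus P$ containing $b$. The circuits $P+e$ and $Q+a$ touch at $a$, so $P-a+b$ is tight by~\eqref{eq:star}. Such exchanges connect all $c$-subsets of $S$.

It follows that $S+e$ is a $c$-block, contradicting maximality. So $S$ is the whole component.
\end{proof}

Lemmas~\ref{lem:exchange} and~\ref{lem:structure} give (d), and Theorem~\ref{thm:main} is proved.

\begin{corollary}
Let $n\ge3$, and let the feasible bundles of every agent be the independent sets of a graph $G$ on $E$. An efficient IC$\cap$EF mechanism without positive transfers exists if and only if $G$ is a disjoint union of cliques.
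\end{corollary}

\begin{proof}
The circuits are the edges of $G$. A component is a capacity if and only if it is a clique, and a touch-free component is a single vertex or a single edge.
\end{proof}

The assumption $n\ge3$ in Theorem~\ref{thm:main} is needed. Take three items, with circuits $\{x,z\}$ and $\{y,z\}$. This constraint violates (d), and its two maximal feasible sets are complementary. With two agents, let $B$ be the one of these sets that agent $2$ prefers. Then $W\ge W^{-1}+w_1(E\setminus B)$ and $W^{-2}\ge w_1(B)$. Adding, and using $W=w_1(A_1)+w_2(A_2)$ and $w_1(E)\ge w_1(A_1)+w_1(A_2)$, we get~\eqref{eq:goal}. So Clarke pivot payments are envy free.

\section{2 agents, Gross Substitutes}\label{sec:two}

In this section there are two agents, and each agent's entire valuation $v_i:2^E\to\mathbb{R}_{\ge0}$ is private. Valuations are monotone, $v_i(\emptyset)=0$, and any two disjoint bundles may be allocated. The functions $h_i$ now take reported valuations as arguments, and criterion~\eqref{eq:ef} is unchanged.

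We need only one fact about gross substitutes valuations: every profile of them has Walrasian prices, and these prices support every optimal allocation~\cite{KC,GS}. If $\F_i$ is the family of independent sets of a matroid, then the valuation $v_i$ of Section~\ref{sec:def} is gross substitutes (see~\cite{PaesLeme}). So the next theorem covers private capacities, and also private matroid constraints.

The Clarke pivot rule uses the value that the other agent would obtain if she were alone. We use instead the average value that she and a copy of herself would obtain by sharing the items optimally:
\[
h(v)=\frac12\max_{S\subseteq E}\big(v(S)+v(E\setminus S)\big).
\]

\begin{theorem}\label{thm:two}
For two agents with gross substitutes valuations and any number of items, the VCG mechanism with $h_1=h_2=h$ is envy free and individually rational, however ties are broken. The total amount that it pays to the agents is at most $W/2$.
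\end{theorem}

\begin{proof}
Let $A$ be the chosen allocation and let $q$ support it, so that $q(E)=q(A_1)+q(A_2)$. For any $S$, agent $2$ weakly prefers $A_2$ both to $S$ and to $E\setminus S$ at prices $q$. Adding these two inequalities and maximizing over $S$,
\[
2h(v_2)\le 2\big(v_2(A_2)-q(A_2)\big)+q(E)=2v_2(A_2)+q(A_1)-q(A_2).
\]
Agent $1$ weakly prefers $A_1$ to $A_2$ at prices $q$. Together with monotonicity this gives
\[
2h(v_1)\ge v_1(A_1)+v_1(A_2)\ge 2v_1(A_2)+q(A_1)-q(A_2).
\]
Subtracting, $h(v_2)-h(v_1)\le v_2(A_2)-v_1(A_2)$. By~\eqref{eq:ef}, agent $1$ does not envy agent $2$.

Since $h(v_2)\le v_2(E)\le W$, her utility $W-h(v_2)$ is non negative. Since $h(v_2)\ge v_2(A_2)/2$, her payment $h(v_2)-v_2(A_2)$ is at least $-v_2(A_2)/2$. The same arguments apply with the agents exchanged.
\end{proof}

\section{Common Constraint, Unbounded Transfers}\label{sec:unbounded}

We return to a common public constraint, and now allow arbitrary payments. This does enlarge the list in Theorem~\ref{thm:main}. The following proposition covers, for instance, the constraint with circuits $\{x,z\}$ and $\{y,z\}$.

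\begin{proposition}\label{prop:star}
If some item $z$ lies in every circuit of the common constraint, then for every $n\ge2$ there is an efficient, individually rational IC$\cap$EF mechanism.
\end{proposition}

\begin{proof}
Every bundle that avoids $z$ is feasible. Let $\mu_i(e)=\max_{k\ne i}w_k(e)$, and use the VCG mechanism with $h_i=\mu_i(E-z)$. This is the welfare of an allocation, so $W-h_i\ge0$. We check~\eqref{eq:ef} for $i\ne j$ and an optimal allocation $A$.

Suppose that $z\in A_j$. Giving $z$ to $i$, and each other item to its highest bidder other than $i$, shows that $W\ge w_i(z)+h_i$. On the other hand,
\[
W\le w_j(A_j)+\mu_j(E\setminus A_j)\le w_j(A_j)+h_j-w_i(A_j-z).
\]
Together these give~\eqref{eq:ef}.

Suppose that $z\notin A_j$, and let $e\ne z$. If $e\notin A_j$, then $e$ could be moved to $j$. By optimality $w_j(e)\le\mu_j(e)$, and hence $\mu_i(e)-\mu_j(e)\le0$. If $e\in A_j$, we claim that $\mu_i(e)-\mu_j(e)\le w_j(e)-w_i(e)$. By optimality, only the holder of $z$ can value $e$ more than $j$ does. If an agent $k\ne i$ does so, then $\mu_i(e)=\mu_j(e)=w_k(e)$ and $w_i(e)\le w_j(e)$. Otherwise $\mu_i(e)=w_j(e)$ and $\mu_j(e)\ge w_i(e)$. This proves the claim, and summing over $e\neq z$ gives~\eqref{eq:ef}.
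\end{proof}

In view of Theorem~\ref{thm:two} and Proposition~\ref{prop:star}, one might hope that transfers always suffice when the constraint is common, or at least when it is a common matroid. They do not. Part 1 of the next theorem concerns a matroid that differs from a capacity in a single bundle. Parts 2 and 3 show that the gross substitutes assumption cannot be dropped from Theorem~\ref{thm:two}.

\begin{theorem}\label{thm:none}
In each of the following settings there is no efficient IC$\cap$EF mechanism, whatever transfers are allowed.
\begin{enumerate}
\item There are $n\ge3$ additive agents and six items $x,x',y,y',z,z'$. The feasible bundles are all sets of at most two items except $\{x,x'\}$.
\item There are two additive agents, and the items are the cells of a $3\times3$ grid. The feasible bundles are the subsets of a row or of a column.
\item There are two agents with monotone submodular valuations, four items, and no constraint.
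\end{enumerate}
\end{theorem}

In each setting we exhibit a cycle of inequalities~\eqref{eq:ef} with negative total weight, following the negative cycle characterization of~\cite{Interplay}. The next lemma lets us ignore the names of the agents and the way ties are broken. We regard valuations as functions on the family $\F$ of feasible bundles. In all three settings the agents share one convex set of monotone valuations, which is closed under adding non negative additive functions.

\begin{lemma}\label{lem:sym}
If one of these settings has an efficient IC$\cap$EF mechanism, then there is a function $h$ on multisets of $n-1$ valuations such that
\[
h(v^{-i})-h(v^{-j})\le v_j(A_j)-v_i(A_j)
\]
for every profile $v$, all $i\ne j$, and \emph{every} allocation $A$ that is optimal for $v$.
\end{lemma}

\begin{proof}
By convexity the mechanism is a VCG mechanism. Applying~\eqref{eq:ef} in both directions,
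\begin{equation}\label{eq:lip}
|h_i(v^{-i})-h_j(v^{-j})|\le\max_{S\in\F}|v_i(S)-v_j(S)|.
\end{equation}
View $(i,v^{-i})$ as a placement of $n-1$ valuations in $n$ seats, with seat $i$ empty. Taking $v_i=v_j$ in~\eqref{eq:lip} shows that the value $h_i(v^{-i})$ does not change when a valuation moves to the empty seat. Such moves connect all placements of the same multiset. So $h_i(v^{-i})$ is a function $h$ of the multiset alone. By~\eqref{eq:lip}, $h$ is Lipschitz in each argument, and hence continuous.

Let $A$ be optimal for $v$. For $\epsilon>0$ put $v_k^\epsilon(S)=v_k(S)+\epsilon|S\cap A_k|$, and let $A^\epsilon$ be the allocation chosen at $v^\epsilon$. The allocation $A$ maximizes both the original welfare and the added term, so $A^\epsilon$ does too. Thus $A_k^\epsilon\supseteq A_k$ for all $k$, and by monotonicity and the optimality of $A$, $v_k(A^\epsilon_k)=v_k(A_k)$. Now~\eqref{eq:ef} gives
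\[
h\big((v^\epsilon)^{-i}\big)-h\big((v^\epsilon)^{-j}\big)\le v^\epsilon_j(A^\epsilon_j)-v^\epsilon_i(A^\epsilon_j)\le v_j(A_j)+\epsilon|E|-v_i(A_j).
\]
Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Suppose that a mechanism exists, and take $h$ from Lemma~\ref{lem:sym}.

\medskip\noindent{\bf $\bullet$ Setting 1:}
Agents $4,\dots,n$ have type zero and receive nothing, and we omit them from the notation. Let $X=\{x,x'\}$, $Y=\{y,y'\}$ and $Z=\{z,z'\}$. A word such as $XZ$ denotes the type that is $1$ on $X\cup Z$ and $0$ elsewhere. Consider the following profiles and allocations.
\[
\begin{array}{c|ccc|ccc|c|r}
 & v_1 & v_2 & v_3 & A_1 & A_2 & A_3 & \text{welfare} & v_2(A_2)-v_1(A_2)\\ \hline
1 & 0  & XY & 0  & \emptyset & xy   & \emptyset & 2 & 2\\
2 & XY & Y  & 0  & xy        & x'y' & \emptyset & 3 & -1\\
3 & 0  & XZ & Y  & \emptyset & xz   & yy'       & 4 & 2\\
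4 & XZ & Z  & Y  & xz        & x'z' & yy'       & 5 & -1\\
5 & Y  & YZ & Z  & \emptyset & yy'  & zz'       & 4 & 0\\
6 & Z  & XZ & YZ & z'        & xz   & yy'       & 5 & 1\\
7 & XZ & 0  & YZ & xz        & x'z' & yy'       & 4 & -2\\
8 & YZ & 0  & 0  & yy'       & zz'  & \emptyset & 2 & -2
\end{array}
\]
All eight allocations are optimal. In rows 1, 3, 7 and 8, every agent of nonzero type obtains the maximum possible value $2$. In row 5 every valued item contributes $1$. In rows 2, 4 and 6 every valued item except $x'$ contributes $1$; only one agent values $X$, and she cannot hold both of its items.

By Lemma~\ref{lem:sym}, the last column is an upper bound on $h(v_2,v_3)-h(v_1,v_3)$. The multiset $\{v_2,v_3\}$ of each row equals the multiset $\{v_1,v_3\}$ of the next row, cyclically. So these eight differences sum to $0$. The last column sums to $-1$, a contradiction.

\medskip\noindent{\bf $\bullet$ Setting 2:}
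Let agent $1$ have value $1$ for the cells of the first two rows, and agent $2$ for the cells of the first two columns. All other values are zero. Agent $1$ obtains value $3$ only from a full row, and agent $2$ only from a full column. A row and a column intersect, so $W\le5$.

Giving the first row to agent $1$ and the second row to agent $2$ has welfare $5$, so it is optimal. Lemma~\ref{lem:sym} gives $h(v_2)-h(v_1)\le2-3=-1$. Giving the first column to agent $2$ and the second column to agent $1$ is also optimal, and gives $h(v_1)-h(v_2)\le-1$, a contradiction.

\medskip\noindent{\bf $\bullet$ Setting 3:}
We use row and column valuations on a $2\times2$ grid, like those in the integrality gap example of Feige and Vondr\'ak~\cite{FV}. Let $v_1$ be $0$ on the empty set, $2$ on singletons, $4$ on sets that contain a row, and $3$ on the other pairs. Define $v_2$ in the same way with columns. The marginal value of a first, second, third and fourth item lies in $\{2\}$, $\{1,2\}$, $\{0,1\}$ and $\{0\}$ respectively, so both valuations are monotone and submodular.

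The agents cannot both obtain $4$, so $W\le 7$. Giving them one row each is therefore optimal, and yields $h(v_2)-h(v_1)\le-1$. Giving them one column each is also optimal, and yields $h(v_1)-h(v_2)\le-1$, a contradiction.
\end{proof}

\section{Conclusion and open problems}

For three or more agents we have determined the constraints under which efficiency, truthfulness and envy freeness are compatible without paying the agents. The constraint must be common, and its components must be capacities or touch-free. Our results for two agents and for unbounded transfers are not characterizations, and several questions remain.
\begin{enumerate}
\item Which common constraints admit an efficient IC$\cap$EF mechanism when transfers are unrestricted? By Proposition~\ref{prop:star} and Theorem~\ref{thm:none}, for $n\ge3$ this class is strictly larger than the one in Theorem~\ref{thm:main} and does not contain all matroids.
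\item For which common constraints are Clarke pivot payments envy free when there are exactly two agents?
\item Theorem~\ref{thm:clarke} and the main theorem of~\cite{CFFKO} give two sufficient conditions on $\F_1,\dots,\F_n$ for agent $1$ never to envy agent $2$ under Clarke pivot payments. What is the exact condition?
\end{enumerate}

\end{document}
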